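\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\def\C{{\mathbb C}}\def\R{{\mathbb R}}\def\Z{{\mathbb Z}}\def\E{{\mathbb E}}
\def\ffi{\varphi}\def\eps{\varepsilon}\def\tr{\operatorname{tr}}\def\Id{\mathrm{Id}}
\newcommand{\norm}[1]{{\left\|{#1}\right\|}}
\newcommand{\scal}[1]{{\langle{#1}\rangle}}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem*{definition}{Definition}
\newtheorem*{thA}{Theorem A}
\newtheorem*{thB}{Theorem B}
\newtheorem*{thC}{Theorem C}
\numberwithin{equation}{section}

\begin{document}

\title[Annihilating pairs with one random set]{On annihilating pairs with one random set and the density of exponential frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a set $\Sigma$ of characters of a finite Abelian group, restricted invertibility provides a large set $S$ such that $(S,\Sigma)$ is a strong annihilating pair. We show that, if $\Sigma$ is random of fixed density $\beta$, the best constant over \emph{all} sets $S$ of density $\alpha<1-\beta$ tends in probability to $\bigl(\sqrt{(1-\alpha)(1-\beta)}-\sqrt{\alpha\beta}\bigr)^{-1}$ as the group grows. The proof rests on a law of large numbers that is uniform in $S$.

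We then carry this law to the real line. For a sufficiently sparse and fine random union of intervals $E$, the least density of a weighted exponential frame with condition number at most a fixed $K>1$ is, with high probability, close to $\bigl(\frac{\sqrt K+1}{\sqrt K-1}\bigr)^2$ times Landau's density $|E|$. We also show that the subsets of $[0,1]$ that have a Riesz basis of exponentials form a meagre family.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the following question, raised by Ghobber and Jaming in \cite[Section 2.3]{GJ}: a set of frequencies $\Sigma$ being given, how large a set $S$ can one find so that no function is concentrated on $S$ with Fourier transform concentrated on $\Sigma$? They give an answer through the restricted invertibility theorem of Bourgain and Tzafriri \cite{BT}. Selection theorems of the same family are now the main way to construct exponential frames on arbitrary sets.

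These theorems hold for any matrix and use nothing about exponentials. One may thus hope to do better by adapting $S$ to the arithmetic of $\Sigma$. We show that, for a typical $\Sigma$, this hope is unfounded, even at the level of the constants.

\subsection{Main results}
Let $G$ be a finite Abelian group with $d$ elements, $\hat G$ its dual and $f\mapsto\hat f$ the unitary Fourier transform.

\begin{definition}
For $S\subset G$ and $\Sigma\subset\hat G$, the \emph{annihilation constant} $C(S,\Sigma)$ is the least $C\leq+\infty$ such that, for every $f\in\ell^2(G)$,
$$
\norm{f}_2\leq C\bigl(\norm{f}_{\ell^2(S^c)}+\|\hat f\|_{\ell^2(\Sigma^c)}\bigr).
$$
A \emph{random set of density $\beta$} contains each point independently with probability $\beta$.
\end{definition}

\begin{thA}
Let $\alpha,\beta>0$ with $\alpha+\beta<1$ and set
$$
\kappa(\alpha,\beta)=\frac{1}{\sqrt{(1-\alpha)(1-\beta)}-\sqrt{\alpha\beta}}.
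$$
\begin{enumerate}
\item[(i)] If $|\Sigma|=\beta d$ and $\alpha d$ is an integer, there is a set $S$ with $|S|=\alpha d$ and $C(S,\Sigma)\leq\kappa(\alpha,\beta)$.
\item[(ii)] Let $\kappa<\kappa(\alpha,\beta)$. There are $c>0$ and $d_0$, depending only on $\alpha,\beta,\kappa$, such that the following holds. If $d\geq d_0$ and $\Sigma\subset\hat G$ is a random set of density $\beta$ then, with probability at least $1-e^{-cd}$,
$$
C(S,\Sigma)>\kappa\qquad\mbox{for every }S\subset G\mbox{ with }|S|\geq\alpha d.
$$
\end{enumerate}
\end{thA}

The constant $\kappa(\alpha,\beta)$ blows up as $\alpha+\beta\to1$. Applying (ii) to the complement of a random set, we get the following consequence. If a fixed proportion of the rows of the unitary Fourier matrix is kept at random, then with high probability \emph{all} maximal square submatrices of what remains have least singular value $o(1)$.

We now turn to the real line, where $\hat f(\lambda)=\int f(x)e^{-2i\pi\lambda x}\,\mathrm{d}x$.

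\begin{definition}
A \emph{weighted frame} for a set $E\subset[0,1]$ is a countable set $\Lambda\subset\R$ with weights $w_\lambda>0$ such that, for some $0<A\leq B$ and every $f\in L^2(E)$,
$$
A\norm{f}_2^2\leq\sum_{\lambda\in\Lambda}w_\lambda|\hat f(\lambda)|^2\leq B\norm{f}_2^2.
$$
Its \emph{condition number} is the least possible $B/A$, and its \emph{density} is
$D^-(\Lambda)=\liminf_{\ell\to\infty}\inf_t|\Lambda\cap[t,t+\ell)|/\ell$.
\end{definition}

Ordinary exponential frames correspond to $w_\lambda=1$. By Landau's theorem \cite{La}, they satisfy $D^-(\Lambda)\geq|E|$, and Riesz bases of exponentials satisfy $D^-(\Lambda)=|E|$. Our second result gives the exact oversampling that a prescribed condition number may require. Call the intervals $[j/n,(j+1)/n)$, $0\leq j<n$, \emph{cells}, and let $E(n,\beta)$ be the union of a random set of cells of density $\beta$.

\begin{thB}
Let $K>1$ and $\rho_K=\Bigl(\dfrac{\sqrt K+1}{\sqrt K-1}\Bigr)^2$.
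\begin{enumerate}
\item[(i)] Every non-empty union of cells $E$ has a weighted frame with condition number at most $K$ and $D^-(\Lambda)\leq\rho_K|E|+1/n$.
\item[(ii)] Let $0<\rho<\rho_K$. There is $\beta_0>0$ such that, for each fixed $0<\beta\leq\beta_0$, the following holds with probability tending to $1$ as $n\to\infty$. Every weighted frame for $E=E(n,\beta)$ with condition number at most $K$ satisfies $D^-(\Lambda)>\rho|E|$.
\end{enumerate}
\end{thB}

In (ii) the frequencies are arbitrary real numbers, and they and the weights may depend on $E$. For instance, for $0<\eps<1$ there is a finite union of intervals on which every exponential frame of density at most $(1+\eps)|E|$ has condition number larger than $16/\eps^2$. At the critical density, we obtain:

\begin{thC}
Endow the measurable subsets of $[0,1]$, modulo null sets, with the complete metric $|E\triangle E'|$. For all $E$ outside a meagre family, every weighted frame for $E$ has $D^-(\Lambda)>|E|$. In particular, for these sets $L^2(E)$ has no Riesz basis of exponentials.
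\end{thC}

\subsection{Comparison with existing results}
Parts (i) of Theorems A and B follow from known results and are included to show that parts (ii) are sharp.

With the notation of Theorem A, the set found in \cite{GJ} has density at least $(1-\beta)^2/240$ and constant at most $13/\sqrt{1-\beta}$. Restricted invertibility was sharpened by Spielman--Srivastava \cite{SS}, Marcus--Spielman--Srivastava \cite{MSS} and Ravichandran \cite{Ra}, and Theorem A(i) is the bound of \cite{Ra} applied to a projection. The number $\kappa(\alpha,\beta)$ corresponds to the edge of Wachter's law \cite{Wa}. Farrell \cite{Fa} proved that this law governs Fourier submatrices when $S$ and $\Sigma$ are \emph{both} random and independent. Haikin--Zamir--Gavish \cite{HZG} observed it for several \emph{fixed} sets $S$. Such results say nothing about a set $S$ chosen after $\Sigma$ has been seen, which is the subject of Theorem A(ii).

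Theorem B(i) is a consequence of the theorem of Batson--Spielman--Srivastava \cite{BSS}, so Theorem B(ii) shows that their bound is already optimal for exponentials. Unweighted frames with universal bounds were constructed by Nitzan--Olevskii--Ulanovskii \cite{NOU} and, near the critical density, by Bownik--van Velthoven \cite{BV}. The recent preprint \cite{LP} studies the trade-off between density and stability by a different method, based on linear programming and covariograms.

Kozma and Nitzan \cite{KN} proved that finite unions of intervals have Riesz bases of exponentials. The first set without such a basis was constructed by Kozma--Nitzan--Olevskii \cite{KNO}. Theorem C gives a different proof of their theorem and shows that the phenomenon is generic. The conditioning of bases of characters on finite groups was considered in \cite{FMS}.

\subsection{Link with random matrices}
If the Fourier matrix is replaced by a Haar unitary matrix, the analogue of Theorem A(ii) follows from a union bound, since spectral distributions then concentrate at speed $d^2$. Here we only have $d$ random bits. For example, let $S$ be a subgroup of index $2$ and $\beta=1/2$. With probability $(3/4)^{d/2}$, the set $\Sigma$ contains no coset of $S^\perp$, and then $C(S,\Sigma)\leq\sqrt2$. This probability is far too large to be summed over about $2^d$ sets $S$.

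We prove instead that the \emph{gradients} of the spectral moments with respect to $\Sigma$ form, as $S$ varies, a family of entropy $o(d)$. This holds provided that shorter products of the two projections are spread out, a property that we obtain from the same argument by induction.

Several ideas are borrowed. The role of low-complexity gradients goes back to Chatterjee--Dembo \cite{CD}. Lemma \ref{lem:res} is a form of Pisier's inequality \cite{Pi}, in the manner of \cite{IHV}. Lemma \ref{lem:cov} uses Maurey's empirical method, as in \cite{RV}; see \cite{AA} for a related randomization of multilinear forms. The resolvent computations descend from Marchenko--Pastur \cite{MP}, and the end of Proposition \ref{prop:sparse} is in the spirit of Hoory's bound for irregular graphs \cite{Ho}. The inequalities of Efron--Stein, Hoeffding, McDiarmid and Sudakov may be found in \cite{BLM}.

\subsection*{Outline of the paper}
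Section 2 contains the uniform law of large numbers. We deduce Theorem A in Section 3, and Theorems B and C in Section 4. Some questions are gathered in Section 5.

\section{A uniform law of large numbers}

\subsection{Further notations}
Let $(\Phi_x)_{x\in G}$ be the standard basis of $\ell^2(G)$ and $\Psi_\xi=d^{-1/2}\xi$, $\xi\in\hat G$, the Fourier basis. We write $\tau=d^{-1}\tr$. The operator, Hilbert--Schmidt and Schatten norms are $\norm{\cdot}$, $\norm{\cdot}_{HS}$ and $\norm{\cdot}_{S_p}$. For $\delta\in\{0,1\}^{\hat G}$, let
$$
Q=Q(\delta)=\sum_\xi\delta_\xi\Psi_\xi\Psi_\xi^*.
$$
When $\delta$ is random, its coordinates are independent with mean $\beta$.

A \emph{weighted shift} is an operator $U\Phi_x=a(x)\Phi_{x+h}$ with $h\in G$ and $|a|\leq1$. A \emph{word of length $k$} is a product
$$
X=U_0QU_1Q\cdots QU_k
$$
whose \emph{letters} $U_i$ are weighted shifts. Words are contractions, and the adjoint of a word is a word. A supremum over words is a supremum over their letters, and the inner expectation below is computed with the letters frozen.

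\begin{theorem}\label{th:lln}
For each $k$, as $d\to\infty$ and uniformly in $G$ and $\beta$,
$$
\E\sup_{X\text{ of length }k}\bigl|\tau(X)-\E\,\tau(X)\bigr|\to0.
$$
\end{theorem}

We measure how spread out an operator is by
$$
[X]=\Bigl(\frac1d\sum_{x,\xi}|\scal{X\Phi_x,\Psi_\xi}|^4\Bigr)^{1/4}\leq\norm{X}.
$$
Let $\omega_k(\delta)$ be the supremum of $[X]$ over words of length at most $k$. Thus $\omega_k\geq\omega_0=d^{-1/4}$.

Let $\mathcal W$ be the set of contractions $W$ such that $|\tau(WY)|\leq[Y]$ for every operator $Y$. For every contraction $X$,
\begin{equation}\label{eq:dual}
[X]^4\leq\sup_{W\in\mathcal W}|\tau(WX)|.
\end{equation}
Indeed, put $X_{\xi x}=\scal{X\Phi_x,\Psi_\xi}$ and $W=\sum|X_{\xi x}|^2\overline{X_{\xi x}}\,\Phi_x\Psi_\xi^*$. Then $\tau(WX)=[X]^4$, Schur's test gives $\norm{W}\leq1$, and H\"older's inequality gives $|\tau(WY)|\leq[X]^3[Y]\leq[Y]$.

Finally, let $\Delta(X)=(\scal{X\Psi_\xi,\Psi_\xi})_{\xi\in\hat G}$. We equip $\C^{\hat G}$ with the normalized norm $|v|=(d^{-1}\sum|v_\xi|^2)^{1/2}$.

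\subsection{The covering lemma}
The following statement is deterministic.

\begin{lemma}\label{lem:cov}
For every $k\geq0$ and $\eps>0$ there is $\eta>0$ such that, if $\omega_k(\delta)\leq\eta$, then
$$
\mathcal D_k(\delta)=\bigl\{\Delta(YWZ)\,:\ Y,Z\mbox{ words of length}\leq k,\ W\in\mathcal W\cup\{\Id\}\bigr\}
$$
can be covered by $e^{\eps d}$ balls of radius $\eps$.
\end{lemma}

\begin{proof}
We will choose a large $p\geq2$ and then a small $\eta$. Note that $d\geq\eta^{-4}$. Constants $C$ depend only on $k$ and $p$.

\smallskip
\emph{Step 1: the letters may be taken sparse.}
Let $U$ be a letter with weight $a=u+iv$. Define $\tilde U$ by keeping the same shift and taking independent weights $\tilde a(x)$, equal to $p\,\mathrm{sgn}\,u(x)$ with probability $|u(x)|/p$, to $ip\,\mathrm{sgn}\,v(x)$ with probability $|v(x)|/p$, and to $0$ otherwise. Then $\E\tilde a=a$ and $\E|\tilde a|^2\leq2p$. For any operators $Y',Z'$, independence and Cauchy--Schwarz give
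\begin{align*}
\E\bigl|\Delta\bigl(Y'(\tilde U-U)Z'\bigr)\bigr|^2
&\leq\frac{2p}d\sum_{x,\xi}|\scal{Y'\Phi_{x+h},\Psi_\xi}|^2|\scal{Z'^*\Phi_x,\Psi_\xi}|^2\\
&\leq2p\,[Y']^2[Z'^*]^2.
\end{align*}
We replace in this way, one after the other, the at most $2k+2$ letters of $YWZ$. At each stage, one of the two factors $Y'$, $Z'^*$ does not contain $W$. Since $\tilde U/p$ is a weighted shift, this factor is a bounded multiple of a word of length at most $k$. The other factor has norm at most $C$. Hence $[Y'][Z'^*]\leq C\eta$, and the final products $\tilde Y,\tilde Z$ satisfy
$$
\E\,|\Delta(\tilde YW\tilde Z)-\Delta(YWZ)|\leq C\eta.
$$
The expected total number of non-zero weights is at most $2(2k+2)d/p$. By Markov's inequality, some realization has error at most $3C\eta$ and at most $6(2k+2)d/p$ non-zero weights. Call a pair $(\tilde Y,\tilde Z)$ with this last property \emph{sparse}.

There are at most $(k+1)^2d^{2k+2}$ choices for the lengths and the shifts, and each non-zero weight takes one of four values. We may therefore fix $p=p(k,\eps)$ so that, for large $d$, there are at most $e^{\eps d/2}$ sparse pairs.

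\smallskip
\emph{Step 2: the dependence on $W$.}
Fix a sparse pair. Let $D=\sum\gamma_\xi\Psi_\xi\Psi_\xi^*$, where the $\gamma_\xi$ are independent standard complex Gaussian variables. For $W\in\mathcal W$,
$$
\Bigl|\frac1d\sum_\xi\gamma_\xi\Delta(\tilde YW\tilde Z)_\xi\Bigr|=|\tau(W\tilde ZD\tilde Y)|\leq[\tilde ZD\tilde Y].
$$
The entry $\scal{\tilde ZD\tilde Y\Phi_x,\Psi_\zeta}$ is Gaussian with variance $\sum_\xi z_{\zeta\xi}|\scal{\tilde Y\Phi_x,\Psi_\xi}|^2$, where $z_{\zeta\xi}=|\scal{\tilde Z\Psi_\xi,\Psi_\zeta}|^2$. By Schur's test, the matrix $(z_{\zeta\xi})$ has norm at most $\|\tilde Z\|^2$. Consequently
$$
\E\,[\tilde ZD\tilde Y]^4\leq2\|\tilde Z\|^4[\tilde Y]^4\leq C\eta^4.
$$
If $\{\Delta(\tilde YW\tilde Z):W\in\mathcal W\}$ contains $N$ points at mutual distance at least $\eps/2$, Sudakov's inequality now gives $\eps\sqrt{d\log N}\leq C\eta d$. So this set is covered by $\exp(C\eta^2d/\eps^2)$ balls of radius $\eps/2$. One more ball takes care of $W=\Id$. Together with Step 1, this proves the lemma when $\eta$ is small.
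\end{proof}

\subsection{Proof of Theorem \ref{th:lln}}
For a function $F$ on $\{0,1\}^{\hat G}$, let $\partial_\xi F=F|_{\delta_\xi=1}-F|_{\delta_\xi=0}$. Let $\delta'$ be an independent copy of $\delta$, and let $\theta_\xi$ be further independent Bernoulli variables of mean $t$. Put
$$
\delta^t_\xi=(1-\theta_\xi)\delta_\xi+\theta_\xi\delta'_\xi,\qquad\zeta^t_\xi=\theta_\xi(\delta_\xi-\beta).
$$

\begin{lemma}\label{lem:res}
The vector $\delta^t$ has the same law as $\delta$ and is independent of $\zeta^t$. For any bounded family of functions $F$,
$$
\E\sup_F|F(\delta)-\E F|\leq\int_0^1\E\sup_F\Bigl|\sum_\xi\zeta^t_\xi\,\partial_\xi F(\delta^t)\Bigr|\,\frac{\mathrm{d}t}t.
$$
\end{lemma}

\begin{proof}
Given $(\theta_\xi,\zeta^t_\xi)$, the variable $\delta^t_\xi$ is Bernoulli of mean $\beta$, whether $\theta_\xi$ is $0$ or $1$. This proves the first assertion.

Next, $\E(F(\delta^t)\mid\delta)$ is the multi-affine extension of $F$ evaluated at $(1-t)\delta+t\beta$. Differentiating in $t$, we get
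$$
F(\delta)-\E F=\int_0^1\sum_\xi(\delta_\xi-\beta)\,\E\bigl(\partial_\xi F(\delta^t)\mid\delta\bigr)\,\mathrm{d}t.
$$
As $\partial_\xi F(\delta^t)$ does not depend on $\theta_\xi$, the summand equals $t^{-1}\E(\zeta^t_\xi\partial_\xi F(\delta^t)\mid\delta)$. Jensen's inequality concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lln}]
Let $\epsilon_k=\E\sup|\tau(WX)-\E\,\tau(WX)|$, where the supremum is over words $X$ of length $k$ and $W\in\mathcal W\cup\{\Id\}$. We prove by induction that $\epsilon_k\to0$ and $\E\,\omega_k\to0$. This is clear for $k=0$. Assume that it holds for $k-1$.

Let $F(\delta)=\tr(WX)$. Changing $\delta_\xi$ adds $(1-2\delta_\xi)\Psi_\xi\Psi_\xi^*$ to $Q$. Expanding the product, we find
$$
\partial_\xi F=\sum(1-2\delta_\xi)^{r+1}\Delta(X_rWX_0)_\xi\,\Delta(X_1)_\xi\cdots\Delta(X_{r-1})_\xi.
$$
The sum runs over the $2^k-1$ ways to write $X=X_0QX_1\cdots QX_r$ by singling out $r\geq1$ occurrences of $Q$. All the vectors $\Delta(\cdot)$ in this formula lie in $\mathcal D_{k-1}(\delta)$ and have entries bounded by $1$. In particular $|\partial_\xi F|\leq2^k$.

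Fix $\eps>0$ and take $\eta$ from Lemma \ref{lem:cov} for $k-1$. If $\omega_{k-1}(\delta^t)\leq\eta$, the gradients $(\partial_\xi F(\delta^t))_\xi$ split into at most $\exp(k2^k\eps d)$ classes of diameter at most $k2^{k+1}\eps$. The $\zeta^t_\xi$ are independent, centered, bounded by $1$ and independent of $\delta^t$. Hoeffding's inequality, applied to one gradient in each class, thus gives on this event
$$
\E\Bigl(\sup_F\frac1d\Bigl|\sum_\xi\zeta^t_\xi\,\partial_\xi F(\delta^t)\Bigr|\ \Big|\ \delta^t\Bigr)\leq C_k\bigl(\eps+\sqrt{\eps+1/d}\bigr).
$$
The event has probability tending to $1$ by the induction hypothesis. The left-hand side is also always at most $2^kt$, since $\E|\zeta^t_\xi|\leq t$. As $\eps$ is arbitrary, Lemma \ref{lem:res} and dominated convergence show that $\epsilon_k\to0$.

It remains to bound $\omega_k$, and here we use the group structure. Let $M_\xi$ be multiplication by the character $\xi$. Then $M_\xi QM_\xi^*$ has the same law as $Q$, and $M_\xi UM_\xi^*=\xi(h)U$ if $U$ has shift $h$. So $M_\xi(\E X)M_\xi^*=\xi(h)\,\E X$ for all $\xi$, where $h$ is now the sum of the shifts in $X$. This means that $\E X$ is a weighted shift, whence $[\E X]\leq d^{-1/4}$. By \eqref{eq:dual},
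$$
\E\sup_{X\text{ of length }k}[X]^4\leq\epsilon_k+d^{-1/4}\to0.\qedhere
$$
\end{proof}

For the real line we need other letters. Take $G=\hat G=\Z/n\Z$, so that $M=M_1$ permutes the Fourier basis cyclically. The \emph{displacement rank} of $U$ is the rank of $MUM^*-U$. It is subadditive under products, and it is at most $2$ if the matrix of $U$ in the Fourier basis is Toeplitz.

\begin{corollary}\label{cor:toep}
For fixed $R$ and $G=\Z/n\Z$, Theorem \ref{th:lln} still holds if the letters range over all contractions of displacement rank at most $R$.
\end{corollary}

\begin{proof}
For such a letter $U$ and $1\leq r\leq n$, set $U'=r^{-2}\sum_{0\leq s,s'<r}M^{s-s'}UM^{s'-s}$. This is a contraction. Since $M^sUM^{-s}-U$ has rank at most $R|s|$, we have $\norm{U-U'}_{S_1}\leq2Rr$.

Write $U=\sum_hU^{(h)}$, where $U^{(h)}$ is a weighted shift with shift $h$. Then $U'=\sum_hc_hU^{(h)}$ with $c_h=|r^{-1}\sum_{0\leq s<r}e^{2i\pi sh/n}|^2$ and $\sum_hc_h=n/r$. The new supremum is therefore at most $4(k+1)Rr/n$ plus $(n/r)^{k+1}$ times the old one. Take $r=\lceil\eps n\rceil$, let $n\to\infty$ and then $\eps\to0$.
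\end{proof}

\section{Annihilating pairs on finite Abelian groups}

Theorem \ref{th:lln} allows us to freeze $S$ and to draw $\Sigma$ anew. It remains to study a frozen system under random sampling.

\subsection{A resolvent identity}\label{sec:id}
Let $V_j$ be finitely many $m\times L$ matrices and $\delta_j\in\{0,1\}$. The matrices
$$
H=\sum_j\delta_jV_jV_j^*\qquad\mbox{and}\qquad\Gamma=(V_i^*V_j)_{\delta_i=\delta_j=1}
$$
have the same non-zero eigenvalues. Write $H_j^0$ and $H_j^1$ for $H$ with $\delta_j$ set to $0$ and to $1$.

Let $z\in\R$ and let $\ffi$ be a real function, to be thought of as a truncation of $(z-x)^{-1}$. Set
\begin{gather*}
\psi(x)=1-(z-x)\ffi(x),\qquad\chi(x)=1+x\ffi(x),\\
Y_j=\Id+V_j^*\ffi(H_j^1)V_j,\qquad R_j=\psi(H_j^0)\ffi(H_j^1)-\ffi(H_j^0)\psi(H_j^1).
\end{gather*}
When $\delta_j=1$, the matrix $Y_j$ is the $j$-th diagonal block of $\chi(\Gamma)$.

Multiply $V_jV_j^*=(z-H_j^0)-(z-H_j^1)$ by $\ffi(H_j^0)$ on the left and by $\ffi(H_j^1)V_j$ on the right. We obtain
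\begin{equation}\label{eq:id1}
\ffi(H_j^1)V_j=\ffi(H_j^0)V_jY_j+R_jV_j.
\end{equation}
With $t_j=V_j^*\ffi(H_j^0)V_j$, it follows that
\begin{equation}\label{eq:id2}
(\Id-t_j)Y_j=\Id+V_j^*R_jV_j.
\end{equation}

\subsection{Proof of Theorem A}
Let $P_S$ be multiplication by $\mathbf 1_S$ and $Q=Q(\mathbf 1_\Sigma)$. Write $\norm{P_SQ}=\cos\theta$. If a unit vector makes angles $\theta_1,\theta_2$ with the ranges of $P_S$ and $Q$, then $\theta_1+\theta_2\geq\theta$. So $\sin\theta_1+\sin\theta_2\geq\sin\theta$, with equality for a suitable vector in the range of $P_S$. Hence
$$
C(S,\Sigma)=\bigl(1-\norm{P_SQP_S}\bigr)^{-1/2}.
$$
Write $\alpha=\sin^2a$ and $\beta=\sin^2b$, so that $a+b<\pi/2$ and $\kappa(\alpha,\beta)=1/\cos(a+b)$. We have to compare $\norm{P_SQP_S}$ with $\sin^2(a+b)$.

\begin{proof}[Proof of (ii)]
Fix $z=\sin^2(a'+b)$ with $0<a'<a$, and $0<\eps<z/2$. First freeze a set $S$ with $|S|\geq\alpha d$. We use Section \ref{sec:id} with $L=1$ and $V_\xi=P_S\Psi_\xi\in\ell^2(S)$. Then $\sum V_\xi V_\xi^*=\Id$, and $H$ is $P_SQP_S$ acting on $\ell^2(S)$. Take $\ffi(x)=(z-x)^{-1}\mathbf 1_{x\leq z-\eps}$, so that $\psi=\mathbf 1_{x>z-\eps}$. Let
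$$
\nu=\frac1d\E\tr\psi(H)=\frac1d\sum_\xi\E\Bigl((1-\beta)\|\psi(H_\xi^0)V_\xi\|^2+\beta\|\psi(H_\xi^1)V_\xi\|^2\Bigr).
$$
As $0\leq\ffi\leq1/\eps$ and $\norm{V_\xi}\leq1$, Cauchy--Schwarz gives
$$
\frac1d\sum_\xi\E|V_\xi^*R_\xi V_\xi|\leq\frac1\eps\sqrt{\frac{\nu}{\beta(1-\beta)}}.
$$
Next, $|S|-\tr\psi(H)=\tr(z-H)\ffi(H)=\sum_\xi(z-\delta_\xi)V_\xi^*\ffi(H)V_\xi$. Taking expectations,
$$
\alpha-\nu\leq\frac1d\sum_\xi\E\bigl(z(1-\beta)t_\xi-(1-z)\beta(Y_\xi-1)\bigr).
$$
Here $Y_\xi\geq1$, so \eqref{eq:id2} gives $t_\xi\leq1-1/Y_\xi+|V_\xi^*R_\xi V_\xi|$. For $Y>0$, the arithmetic-geometric mean inequality shows that
$$
z(1-\beta)\Bigl(1-\frac1Y\Bigr)-(1-z)\beta(Y-1)\leq\bigl(\sqrt{z(1-\beta)}-\sqrt{(1-z)\beta}\bigr)^2=\sin^2a'.
$$
Altogether, $\sin^2a-\sin^2a'\leq\nu+\eps^{-1}\sqrt{\nu/(\beta(1-\beta))}$. Thus $\nu\geq\nu_0$ for some $\nu_0>0$ that depends neither on $S$ nor on $G$.

Now let $\phi$ be continuous and non-decreasing, equal to $0$ on $[0,z-2\eps]$ and to $1$ on $[z-\eps,1]$. Put
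$$
F(\delta)=\min_{|S|\geq\alpha d}\tau\bigl(\phi(P_SQP_S)\bigr).
$$
Each $P_S$ is a weighted shift, and $\phi$ is a uniform limit of polynomials. So Theorem \ref{th:lln} gives $\E F\geq\nu_0-o(1)$. By eigenvalue interlacing, changing one $\delta_\xi$ changes $F$ by at most $1/d$. McDiarmid's inequality then shows that, for large $d$, $F>0$ with probability at least $1-e^{-cd}$.

On this event, $\norm{P_SQP_S}>z-2\eps$ for every $S$ with $|S|\geq\alpha d$. It remains to take $a'$ close to $a$ and $\eps$ small.
\end{proof}

\begin{proof}[Proof of (i)]
For completeness, we give a proof by the barrier method of \cite{SS,Ra}. Let $N$ be a Hermitian matrix of size at least $2$, with $w>\lambda_{\max}(N)$ and $\tr(w-N)^{-1}\leq\Omega$. Then $w'=w-1/\Omega>\lambda_{\max}(N)$, and the eigenvalues $r_i$ of $R=(w'-N)^{-1}$ satisfy $\sum r_i/(\Omega+r_i)\leq1$. By Cauchy--Schwarz, $(\tr R)^2\leq\Omega\tr R+\tr R^2$.

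Choose $i$ with $(R^2)_{ii}/R_{ii}\geq\tr R^2/\tr R$, and delete the $i$-th row and column of $N$. The new matrix $N'$ satisfies $w'>\lambda_{\max}(N')$ and
$$
\tr(w'-N')^{-1}=\tr R-(R^2)_{ii}/R_{ii}\leq\Omega.
$$
Start from the matrix of $Q$ in the standard basis, with $w>1$ and $\Omega=d\bigl(\frac\beta{w-1}+\frac{1-\beta}w\bigr)$, and delete $(1-\alpha)d$ indices. With $u=w-1+\beta$, the remaining set $S$ satisfies
$$
\norm{P_SQP_S}\leq w-\frac{(1-\alpha)d}{\Omega}=\alpha u+\frac{(1-\alpha)\beta(1-\beta)}u+\alpha+\beta-2\alpha\beta.
$$
The choice $u=\sqrt{(1-\alpha)\beta(1-\beta)/\alpha}$ is allowed because $\alpha+\beta<1$ implies $u>\beta$. It gives $\sin^2(a+b)$.
\end{proof}

\section{Frames of exponentials on the real line}

\subsection{The transfer lemma}
We identify a weighted system with the measure $\mu$ that gives mass $w_\lambda$ to $\lambda$. Call it \emph{$M$-bounded} if every interval of length $1$ has mass at most $M$. By the Plancherel--P\'olya inequality we then have, with an absolute constant $C$,
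\begin{equation}\label{eq:pp}
\int|\hat f|^2\,\mathrm{d}\mu\leq CM\norm{f}_2^2,\qquad f\in L^2[0,1].
\end{equation}
A weighted frame for $E$ with upper bound $B$ is $8B/|E|$-bounded. Indeed, for $f=\mathbf 1_Ee^{2i\pi t\,\cdot}$ we have $|\hat f|\geq|E|/2$ on $[t-\frac13,t+\frac13]$.

Given $n$ and $L$, let $\mathcal V$ be the span of the orthonormal functions
$$
f_{j,l}(x)=\sqrt n\,\mathbf 1_{[j/n,(j+1)/n)}(x)\,e^{2i\pi lnx},\qquad0\leq j<n,\ 0\leq l<L.
$$
Let $T$ be the matrix of the form $\int|\hat f|^2\,\mathrm{d}\mu$ in this basis. As $f_{j,l}$ is the translate of $f_{0,l}$ by $j/n$, the matrix $T$ is Toeplitz in $j$.

We only consider systems with $D^-(\Lambda)<\infty$. Some interval $[t,t+Ln)$ then contains at most $D^-(\Lambda)Ln$ points of $\Lambda$. Translating $\Lambda$ does not change frame bounds, so we always assume that
\begin{equation}\label{eq:m}
m:=|\Lambda\cap[0,Ln)|\leq D^-(\Lambda)\,Ln.
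\end{equation}
Let $V_j$ be the $m\times L$ matrix $\bigl(\sqrt{w_\lambda}\,\widehat{f_{j,l}}(\lambda)\bigr)$, where $\lambda\in\Lambda\cap[0,Ln)$, and let $V=(V_0,\ldots,V_{n-1})$. Then $V^*V\leq T$. Moreover $\sum_j|\widehat{f_{j,l}}(\lambda)|^2\leq C(1+|\lambda/n-l|)^{-2}$. Integrating over $\lambda\notin[0,Ln)$ and summing over $l$, we get, for $M$-bounded $\mu$,
\begin{equation}\label{eq:tail}
\tr(T-V^*V)\leq CMn\log(2L).
\end{equation}
For a union of cells $E$, let $T_E$ and $\Gamma_E$ be the corresponding principal submatrices of $T$ and $V^*V$.

Fix a finite union of intervals $E_0\subset[0,1)$ and an interval $I\subset[0,1)$ disjoint from it, all with rational endpoints. For $n$ a multiple of the denominators, consider the random set
\begin{equation}\label{eq:model}
E=E_0\cup\bigl(I\cap E(n,\beta)\bigr).
\end{equation}

\begin{lemma}\label{lem:transfer}
Fix $\beta$, $M$, $0<A<B$ and $\eps,\eta>0$. There is an $L$ such that, with probability tending to $1$ as $n\to\infty$, the set $E$ has the following property. Let $\mu$ be any $M$-bounded system for which the spectrum of $T_E$ lies in $[A,B]$. If $\mu$ is frozen and $\tilde E$ is an independent copy of $E$, then $\Gamma_{\tilde E}$ has on average at most $\eta Ln$ eigenvalues outside $[A-\eps,B+\eps]$.
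\end{lemma}

\begin{proof}
By \eqref{eq:tail}, we can fix $L$ so that $T-V^*V$ always has at most $\eta Ln/2$ eigenvalues larger than $\eps/2$. By Weyl's inequalities, it is then enough to show that $T_{\tilde E}$ has on average $o(n)$ eigenvalues outside $[A-\eps/2,B+\eps/2]$.

Let $\phi$ be continuous with values in $[0,1]$, equal to $0$ on $[A,B]$ and to $1$ outside this larger interval. Identify the cells with the Fourier basis of $\Z/n\Z$. The projection onto the cells of $E$ is $D_0+D_1Q$, where $D_0,D_1$ are the projections onto the cells of $E_0$ and of $I$. Both have bounded displacement rank.

The matrix $T$ consists of $L^2$ Toeplitz matrices, of norm at most $CM$ by \eqref{eq:pp}. So each $\tr T_E^k$ is a bounded linear combination of traces of words as in Corollary \ref{cor:toep}. Approximating $\phi$ by polynomials on $[0,CM]$, we get
$$
\frac1n\sup_\mu\bigl|\tr\phi(T_E)-\E\tr\phi(T_{\tilde E})\bigr|\to0\quad\mbox{in probability}.
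$$
For the systems under consideration, $\tr\phi(T_E)=0$, which completes the proof.
\end{proof}

\subsection{Sparse sampling of a frozen system}
The proof of Theorem A used the identity $\sum V_jV_j^*=\Id$, which fails for real frequencies or in the presence of weights. The next proposition replaces it by an upper bound on small subfamilies.

\begin{proposition}\label{prop:sparse}
Let $0<A<B$, $C_0>0$ and $0<\rho<\rho_{B/A}$. There is $\beta_0>0$ such that the following holds for $0<\beta\leq\beta_0$ and all $n,L$. Let $m\leq\rho\beta Ln$ and let $V_0,\ldots,V_{n-1}$ be $m\times L$ matrices with
\begin{equation}\label{eq:hyp}
\Bigl\|\sum_jV_jV_j^*\Bigr\|\leq\frac{C_0}\beta,\qquad\Bigl\|\sum_{j\in J}V_jV_j^*\Bigr\|\leq C_0\quad\mbox{whenever }|J|\leq\lceil L/\beta\rceil.
\end{equation}
If the $\delta_j$ are independent Bernoulli variables of mean $\beta$, then $\Gamma$ has on average more than $\beta^3Ln$ eigenvalues outside $[A,B]$.
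\end{proposition}

\begin{proof}
Suppose that there is a sequence of counterexamples with $\beta\to0$. All asymptotic notation refers to this sequence, along which $n$ and $L$ may vary arbitrarily.

Fix $z\in(0,A)\cup(B,\infty)$ and a continuous compactly supported $\ffi$ equal to $(z-x)^{-1}$ on $\{0\}\cup[A,B]$. If $z>B$, take $\ffi\geq0$. We use the notation of Section \ref{sec:id}. The function $\psi$ is bounded and vanishes on $\{0\}\cup[A,B]$, so
\begin{equation}\label{eq:bad}
\E\tr|\psi|(H)+\E\tr\psi(H)^2=O(\beta^3Ln).
\end{equation}
Put $\Theta=\E\,\ffi(H)$ and $\bar Y_j=\E Y_j$. The matrices $\Theta$, $V_j$ and $Y_j$ have norm $O(1)$.

\smallskip
\emph{Step 1: concentration.} We claim that, uniformly over deterministic $m\times L$ matrices $U,U'$ of norm $O(1)$,
\begin{equation}\label{eq:conc}
\E\norm{U^*(\ffi(H)-\Theta)U'}_{HS}^2=o(L).
\end{equation}
Let $x_j=\|V_j^*U\|_{HS}^2$. By \eqref{eq:hyp}, the sum of all the $x_j$ is $O(L/\beta)$, and the sum of the $\lceil L/\beta\rceil$ largest ones is $O(L)$. Each of the others is thus $O(\beta)$. As $\|V_j^*U\|_{S_4}^4\leq x_j\min(O(1),x_j)$, we get
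\begin{equation}\label{eq:s4}
\sum_j\|V_j^*U\|_{S_4}^4=O(L).
\end{equation}
Fix $w\in\C\setminus\R$ and let $\mathcal R=(w-H)^{-1}$, $\mathcal R_j^i=(w-H_j^i)^{-1}$. Then
$$
\mathcal R_j^1-\mathcal R_j^0=\mathcal R_j^0V_j(\Id+V_j^*\mathcal R_j^1V_j)V_j^*\mathcal R_j^0,
$$
and $\mathcal R_j^0=\mathcal R$ when $\delta_j=0$. The Efron--Stein and H\"older inequalities give
\begin{align*}
\E\norm{U^*(\mathcal R-\E\mathcal R)U'}_{HS}^2
&\leq\beta\sum_j\E\,(1-\delta_j)\|U^*(\mathcal R_j^1-\mathcal R_j^0)U'\|_{HS}^2\\
&\leq O(\beta)\,\E\sum_j\bigl(\|V_j^*\mathcal R^*U\|_{S_4}^4+\|V_j^*\mathcal RU'\|_{S_4}^4\bigr).
\end{align*}
This is $O(\beta L)$ by \eqref{eq:s4}, applied to $\mathcal R^*U$ and $\mathcal RU'$. Since $\ffi$ is a uniform limit on $\R$ of linear combinations of functions $(w-x)^{-1}$, the claim follows.

\smallskip
\emph{Step 2: the limiting equations.} Call a family $(X_j)$ of random matrices \emph{negligible} if $\sum_j\E\norm{X_j}_{HS}^2=o(Ln)$. Let $D$ be a deterministic $m\times m$ matrix of norm $O(1)$.

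The laws of $H_j^0$ and $H_j^1$ are those of $H$ conditioned on events of probability $1-\beta$ and $\beta$. So \eqref{eq:hyp} and \eqref{eq:bad} show that $\psi(H_j^0)D^*V_j$ and $\psi(H_j^1)V_j$ are negligible, and hence so is $V_j^*DR_jV_j$. Likewise, \eqref{eq:conc} shows that $V_j^*D(\ffi(H_j^0)-\Theta)V_j$ is negligible. Multiplying \eqref{eq:id1} by $V_j^*D$ and taking expectations, we conclude that
\begin{equation}\label{eq:dyson}
V_j^*D\,\E\ffi(H_j^1)\,V_j-V_j^*D\Theta V_j\bar Y_j\quad\mbox{is negligible.}
\end{equation}

Choose orthonormal eigenbases $\Theta u_i=g_iu_i$ and $\bar Y_jv_{j,l}=y_{j,l}v_{j,l}$. Define three measures:
\begin{itemize}
\item $\nu_1$ gives mass $1/(\beta Ln)$ to each $g_i$;
\item $\nu_2$ gives mass $1/(Ln)$ to each $y_{j,l}$;
\item $\sigma$ gives mass $|\scal{V_jv_{j,l},u_i}|^2/(Ln)$ to each $(g_i,y_{j,l})$.
\end{itemize}
They are supported in fixed compact sets. The mass of $\nu_1$ is at most $\rho$, that of $\nu_2$ is $1$, and the marginals of $\sigma$ are at most $C_0\nu_1$ and $C_0\nu_2$. The mass $s$ of $\sigma$ does not depend on $z$. We pass to weak limits along a subsequence and keep the same names.

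Let $q$ be a continuous function. Take $D=q(\Theta)$ in \eqref{eq:dyson} and sum the traces over $j$. By \eqref{eq:bad},
$$
\beta\sum_j\E\tr V_j^*D\ffi(H_j^1)V_j=\E\tr D\ffi(H)H=\tr D(z\Theta-\Id)+o(\beta Ln).
$$
In the limit, this reads $\int q(g)(zg-1)\,\mathrm{d}\nu_1=\int q(g)gy\,\mathrm{d}\sigma$. Next take $D=\Id$, multiply \eqref{eq:dyson} by $q(\bar Y_j)$ and sum the traces. This gives $\int q(y)(y-1)\,\mathrm{d}\nu_2=\int q(y)gy\,\mathrm{d}\sigma$. In other words,
\begin{equation}\label{eq:marg}
gy\,\sigma\quad\mbox{has marginals}\quad(zg-1)\,\nu_1\quad\mbox{and}\quad(y-1)\,\nu_2.
\end{equation}

\emph{Step 3: signs.} Let $\tilde\chi$ agree with $\chi(x)=z/(z-x)$ on $[A,B]$ and take all its values in the interval $\chi([A,B])$. By assumption, $\E\norm{(\chi-\tilde\chi)(\Gamma)}_{HS}^2=O(\beta^3Ln)$. Recall that $Y_j$ is a diagonal block of $\chi(\Gamma)$ on the event $\delta_j=1$, of probability $\beta$. So the $\bar Y_j$ differ by a negligible family from Hermitian matrices with spectrum in $\chi([A,B])$, and $\nu_2$ is carried by this interval. Thus, almost everywhere, $y>1$ if $z>B$, and $y<0$ if $z<A$.

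By \eqref{eq:marg}, $zg-1=g\,\bar y(g)$ for $\nu_1$-almost every $g$, where $\bar y$ is the density of the first marginal of $y\,\sigma$. If $z>B$, then $g\geq0$ and $\bar y\geq0$, so $zg\geq1$. If $z<A$, then $\bar y\leq0$, so $0<zg\leq1$.

\smallskip
\emph{Step 4: conclusion.} Put $\pi=|gy|\,\sigma$, $r=|zg-1|$ and $c=|y-1|$. The marginals of $\pi$ are $r\nu_1$ and $c\nu_2$. For $f>0$, let $\norm{f}_{-2}=(\int f^{-2}\,\mathrm{d}\pi)^{-1/2}$. Then
$$
\|\sqrt r\|_{-2}\geq\rho^{-1/2},\qquad\|\sqrt c\|_{-2}=1,\qquad\bigl\|\sqrt{z|gy|}\bigr\|_{-2}=\sqrt{z/s}.
$$
The reverse Minkowski inequality says that $\norm{\cdot}_{-2}$ is superadditive on positive functions.

If $z>B$, then $z|gy|=(1+r)(1+c)\geq(\sqrt c+\sqrt r)^2$. Therefore
$$
\sqrt{z/s}\geq\|\sqrt c\|_{-2}+\|\sqrt r\|_{-2}\geq1+\rho^{-1/2}.
$$
If $z<A$, then $r<1<c$ and $z|gy|=(1-r)(c-1)\leq(\sqrt c-\sqrt r)^2$. Therefore
$$
\sqrt{z/s}\leq\|\sqrt c-\sqrt r\|_{-2}\leq\|\sqrt c\|_{-2}-\|\sqrt r\|_{-2}\leq1-\rho^{-1/2}.
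$$
We may extract the subsequence that defines $s$ once and for all, before choosing $z$. Letting $z$ tend to $B$ and to $A$, we get $\sqrt B\,(1-\rho^{-1/2})\geq\sqrt A\,(1+\rho^{-1/2})$. This says that $\rho\geq\rho_{B/A}$, a contradiction.
\end{proof}

\subsection{Proof of Theorem B}

\begin{proof}[Proof of (ii)]
Choose $\rho'>\rho$ and $0<\eps<1$ with $\rho'<\rho_{(K+\eps)/(1-\eps)}$. Take $\beta_0$ from Proposition \ref{prop:sparse}, applied to $[1-\eps,K+\eps]$, to $\rho'$, and to a large absolute multiple $C_0$ of $K$. Fix $\beta\leq\beta_0$. Take $L$ from Lemma \ref{lem:transfer}, with $E_0=\emptyset$, $I=[0,1)$, $[A,B]=[1,K]$, $M=16K/\beta$ and $\eta=\beta^3$. Let $k=\lceil L/\beta\rceil$.

With probability tending to $1$, the set $E$ satisfies the conclusion of that lemma as well as the following:
\begin{enumerate}
\item[(a)] $\beta/2\leq|E|\leq\beta\rho'/\rho$;
\item[(b)] $E$ contains a translate of every union of at most $k$ cells whose indices differ by at most $n/2$.
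\end{enumerate}
Indeed, there are at most $n^k$ unions as in (b). Each has at least $n/(3k^2)$ disjoint translates made of cells, so it fails with probability at most $\exp(-\beta^kn/(3k^2))$.

Suppose that such an $E$ has a weighted frame with condition number at most $K$ and $D^-(\Lambda)\leq\rho|E|$. Scale the weights so that the bounds are $1$ and $K$. Then $\mu$ is $M$-bounded, and \eqref{eq:pp} gives the first inequality in \eqref{eq:hyp}. Any set of at most $k$ cells splits into two sets as in (b), and the form $\int|\hat f|^2\,\mathrm{d}\mu$ is invariant under translations of $f$. This gives the second inequality, with constant $2K$. By \eqref{eq:m} and (a), $m\leq\rho'\beta Ln$.

Proposition \ref{prop:sparse} now says that $\Gamma_{\tilde E}$ has on average more than $\beta^3Ln$ eigenvalues outside $[1-\eps,K+\eps]$. Since the spectrum of $T_E$ lies in $[1,K]$, this contradicts Lemma \ref{lem:transfer}.
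\end{proof}

\begin{proof}[Proof of (i)]
We use the theorem of \cite{BSS}, whose proof is the same over $\C$: if $\sum_sv_sv_s^*=\Id$ in $\C^k$ and $D>1$, there are weights $w_s\geq0$, at most $\lceil Dk\rceil$ of them non-zero, such that $\Id\leq\sum w_sv_sv_s^*\leq\rho_D\,\Id$.

Let $J$ index the cells of $E$. Apply this to $v_s=n^{-1/2}(e^{2i\pi sj/n})_{j\in J}$, $0\leq s<n$, with $D=\rho_K$, for which $\rho_D=K$. For $f\in L^2(E)$, Parseval's identity gives
$$
\sum_{l\in\Z}|\hat f(s+ln)|^2=\int_0^{1/n}\bigl|\bigl\langle\bigl(f(x+j/n)\bigr)_{j\in J},v_s\bigr\rangle\bigr|^2\,\mathrm{d}x.
$$
Giving the weight $w_s$ to the points of $s+n\Z$ thus yields the required frame.
\end{proof}

\subsection{Proof of Theorem C}
For an integer $K\geq2$, let $\mathcal F_K$ be the family of sets $E'$ with $|E'|\geq1/K$ that have a weighted frame with bounds $1$, $K$ and $D^-(\Lambda)\leq|E'|$. The null set is a non-isolated point of our metric space, so it is enough to show that each $\mathcal F_K$ is nowhere dense. The constants $c,C$ below depend only on $K$.

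Given a ball, we can choose $E_0$ and $I$ so that it contains all the sets \eqref{eq:model}. Take $\beta=1/2$ and a small $\eta>0$. Apply Lemma \ref{lem:transfer} with $M=8K^2$, $A=1/2$, $\eps=1/4$, and $B$ the constant in \eqref{eq:pp}. Fix a large $n$ and an outcome $E$ that satisfies its conclusion, with $|E|\leq\E|\tilde E|+\eta$. We show that $E$ is not in the closure of $\mathcal F_K$.

Otherwise, take $E'\in\mathcal F_K$ very close to $E$, together with its frame $\mu$, which is $M$-bounded. Functions in $\mathcal V$ satisfy $\norm{f}_\infty^2\leq Ln\norm{f}_2^2$. So, if $|E\triangle E'|$ is small enough, \eqref{eq:pp} and the lower frame bound for $f\mathbf 1_{E'}$ give $T_E\geq1/2$. Also, \eqref{eq:m} gives $m\leq|E|Ln$, as both numbers are integers.

Freeze $\mu$, and let $H$ and $\Gamma$ be associated with $\tilde E$. In Section \ref{sec:id}, take $z=1/8$ and $\ffi(x)=(z-x)^{-1}\mathbf 1_{x\geq1/4}$, so that $\psi=\mathbf 1_{x<1/4}$. The lemma gives $\E\tr\psi(\Gamma)\leq\eta Ln$. Comparing the sizes of $H$ and $\Gamma$,
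$$
\E\tr\psi(H)=m-Ln\,\E|\tilde E|+\E\tr\psi(\Gamma)\leq2\eta Ln.
$$

We now bound $\sum_j\E\tr Y_j$ in two ways, the sum being over the cells of $I$. Since $\ffi\leq0$, the matrix $(\Id-t_j)^{-1}$ is a positive contraction. By \eqref{eq:id2},
$$
\tr Y_j\geq-\|V_j^*R_jV_j\|_{S_1}\geq-C\sqrt L\bigl(\|\psi(H_j^0)V_j\|_{HS}+\|\psi(H_j^1)V_j\|_{HS}\bigr).
$$
Moreover,
$$
\sum_j\E\bigl(\|\psi(H_j^0)V_j\|_{HS}^2+\|\psi(H_j^1)V_j\|_{HS}^2\bigr)\leq2\norm{V}^2\,\E\tr\psi(H)\leq C\eta Ln.
$$
By Cauchy--Schwarz, $\sum_j\E\tr Y_j\geq-C\sqrt\eta\,Ln$.

On the other hand, $\chi\leq-c+2\psi$ on $[0,B]$, and $Y_j$ is a diagonal block of $\chi(\Gamma)$ when $\delta_j=1$. Therefore
$$
\sum_j\E\tr Y_j\leq-c|I|Ln+4\,\E\tr\psi(\Gamma)\leq(4\eta-c|I|)Ln.
$$
The two bounds are incompatible if $\eta$ was chosen small enough in terms of $K$ and $|I|$. Hence $\mathcal F_K$ is nowhere dense. The assertion on Riesz bases follows from Landau's theorem. \qed

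\section{Conclusion and future directions}

For a random set of frequencies, no choice of a partner set improves asymptotically on the bound given by restricted invertibility. In the same way, no choice of frequencies and weights improves on spectral sparsification for a sparse random union of intervals.

Our results have three limitations. First, Theorem A(i) holds for any two orthonormal bases, but Theorem A(ii) is proved only for the standard and Fourier bases, since the group structure is needed to control $\E X$. We do not know whether it extends to all the unbiased pairs considered in \cite{GJ}. Second, the frames in Theorem B(i) carry weights, and we do not prove that $\rho_K$ can be reached without them. Third, we obtain no useful rate of convergence and no explicit set. This leads to the following questions.

\begin{problem}
Keep half of the rows of the unitary $d\times d$ Fourier matrix at random. Is it true that, with high probability, all maximal square submatrices have least singular value at most $d^{-1/2+o(1)}$?
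\end{problem}

\begin{problem}
Does the inequality of Theorem A(ii), with $\beta=1/2$, hold for the set of quadratic residues modulo a large prime?
\end{problem}

\end{document}
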